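\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tmix}{\tau_{\rm mix}}
\newcommand{\ns}{\texttt{nextstate}}
\newcommand{\cost}{\mathrm{cost}_\epsilon}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\PSL}{\mathrm{PSL}}

\begin{document}
\title{Hidden subgroups and the birthday barrier\\ in Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider algorithms that know the number $n$ of vertices of a graph, can
simulate random walk on it, and must return an almost uniform vertex on every
connected regular graph (loops and multiple edges allowed). How few simulated
steps can such an algorithm take on one given graph? The birthday method takes at
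least $\sqrt n$. We construct $10$-regular Cayley expanders of matrix groups
modulo $2^j$ on which a specially designed algorithm takes $O(\log n)$ expected
steps for fixed accuracy. This is the order of the mixing time, and is optimal.
With the same generators and a prime modulus, every algorithm needs
$\Omega(n^{4/9})$ steps. More generally, for bounded-degree Cayley graphs in which
the neighbors of a vertex induce an asymmetric graph, we determine the answer, up
to a factor of the order of the diameter, in terms of the subgroups of prime order.
\end{abstract}

\section{Introduction}

A simulated Markov chain yields a sample only once we know when to stop it.
Usually that knowledge comes from a theorem about the particular chain. One can
instead ask for an algorithm that decides when to stop from what it has observed.
Such algorithms exist for arbitrary chains \cite{aldous,lw,pw}, but in that
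generality they have to visit all the states.

Benjamini and Morris \cite{bm} showed that regular graphs are easier. If the
number $n$ of vertices is known, then counting matches among independent walks
gives an almost uniform vertex after about $\sqrt n\,\tmix\log n$ steps, where
$\tmix$ is the $L^2$ mixing time. For bounded degree, Ben-Hamou, Oliveira and
Peres \cite[Proposition 11]{bop} lowered the cost of detecting mixing to
$O(\sqrt n\,\tmix^{3/4}\log\log\tmix)$. To our knowledge, all earlier algorithms
for this problem pay the factor $\sqrt n$ on every input. It is remarked in
\cite{bm} that this factor cannot be avoided on the complete graph, and that random
regular graphs should be hard as well. In that remark the algorithm has to be
correct everywhere, but it is timed on a single graph. Is $\sqrt n$ then a lower
bound on every graph, or at least on every vertex-transitive one?

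In this note we show that the factor can disappear entirely. On certain Cayley
expanders, a sample can be produced and vouched for in $O(\tmix)=O(\log n)$ steps.
Other expanders with the same local structure need $\Omega(n^{4/9})$ steps. In
fact every exponent in $[0,1/2]$ occurs for Cayley expanders of bounded degree,
while all Cayley graphs of abelian groups need $\Omega(\sqrt n)$ steps.

The idea is that an algorithm which expects to see a Cayley graph of $\Gamma$ may
really be looking at its quotient by a subgroup, with the missing vertices hidden
behind one edge. A short test shows that, when the generators can be told apart
locally, this is essentially the only way to be deceived. So it is enough to rule
out the subgroups of prime order, and an expanding group may have very few of them.

Our test is modeled on the homomorphism test of Blum, Luby and Rubinfeld
\cite{blr}; see \cite{fmss,bc} for related tests of periodicity and of group
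actions. The lower bounds combine the two-clique example of \cite{bm} with the
counting argument for Simon's problem \cite{simon}. That hidden subgroups of cyclic
$p$-groups are easy to detect was noted in \cite{yl}. Triangles were used to tell
generators apart in \cite{ls}. The closest results that we know for single graphs
come from property testing. Goldreich and Wigderson \cite{gw} construct asymmetric
graphs in which a vertex can find its own address with polylogarithmically many
queries, which vertex-transitivity rules out. Goldreich and Tauber \cite{gt} show
that, for almost every regular graph of fixed degree, testing isomorphism to it
takes about $\sqrt n$ queries.

\section{Results}

\subsection{The Problem}

Graphs may have loops and multiple edges, and a loop adds one to the degree. As in
\cite{bm}, an algorithm receives $n$, a state $x_0$, and a procedure $\ns(x)$ that
follows a uniformly chosen edge at $x$. The names of states carry no information:
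the algorithm can only test states for equality, and can only query or output
states that it has seen.

Let $0<\epsilon\le 1/4$. An \emph{$\epsilon$-sampler} is an algorithm whose output
is within total variation distance $\epsilon$ of uniform, on every connected
regular graph of degree at most $n$ and from every $x_0$. For a vertex-transitive
graph $G$, put
\[
\cost(G)=\inf\ \E\,(\text{number of calls to \ns\ on input }G),
\]
where the infimum is over all $\epsilon$-samplers. Thus the sampler may be designed
with $G$ in mind, and only simulated steps are counted.

The Cayley graph of a finite group $\Gamma$, with symmetric generating set
$S\not\ni 1$, joins $x$ to $xs$ for $s\in S$. Its \emph{link} is the graph induced
on $S$, in which $s\sim s'$ when $s^{-1}s'\in S$. We call the Cayley graph
\emph{rigid} if its link has no nontrivial automorphism. A family of graphs
consists of \emph{expanders} if the spectral gaps are bounded away from zero. For
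bounded-degree expanders, the diameter and the mixing time of the lazy walk are
both of order $\log n$. The letters $c,C$ denote positive universal constants.

Suppose a group $H$ acts on a set. A subset $A$ \emph{detects} $H$ if $hx\in A$
for some $x\in A$ and some $h\ne1$ in $H$. (We allow $hx=x$.) Let the subgroups of
$\Gamma$ act on $\Gamma$ by left multiplication. Define $\sigma(\Gamma)$ to be the
infimum of $\E|A|$ over random sets $A\subseteq\Gamma$ such that
\[
\Prob(A\text{ detects }H)\ge 1/2\qquad\text{for every subgroup $H$ of prime order.}
\]
If there are $\kappa\ge 1$ subgroups of prime order, and all of them lie in a
subgroup $\Gamma^0$, then
\begin{equation}\label{sigma}
\sqrt{\kappa/2}\ \le\ \sigma(\Gamma)\ \le\
\min\Bigl\{\kappa+1,\ 2\bigl\lceil |\Gamma^0|^{1/2}\bigr\rceil\Bigr\}.
\end{equation}
Indeed, a pair of points detects at most one subgroup of prime order. So $A$
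detects a fraction at most $\min\{1,|A|^2/2\kappa\}\le |A|/\sqrt{2\kappa}$ of
them, which gives the lower bound. For the first upper bound, take the identity and
a generator of each subgroup. For the second, let
$k=\lceil|\Gamma^0|^{1/2}\rceil$, and take a fixed $k$-element set
$U\subseteq\Gamma^0$ together with $k$ independent uniform elements of $\Gamma^0$.
For each $h\in\Gamma^0$, the latter all miss $hU$ with probability at most $1/e$.

\subsection{Main Theorems}

Let
\[
a=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad
b=\begin{pmatrix}1&0\\2&1\end{pmatrix},
\]
and let $\Gamma_q$ be the subgroup of $\SL_2(\Z/q\Z)/\{\pm I\}$ that they generate.
Let $G_q$ be its Cayley graph with respect to $a,\ b,\ a^2,\ ab,\ ab^2$ and their
inverses. Let $G'_q$ be its Cayley graph with respect to $a^{\pm1},b^{\pm1}$ only.

\begin{theorem}\label{example}
For all large $q$, the graphs $G_q$ and $G'_q$ are expanders of degrees $10$ and
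$4$. Writing $n=|\Gamma_q|$, the following hold.
\begin{enumerate}
\item If $q$ is a power of $2$, then
$c\log n\le\cost(G_q)\le C\log n\,\log(1/\epsilon)$.
\item If $q$ is prime, then $\cost(G_q)\ge c\,n^{4/9}$.
\item If $q$ is a power of $2$, then $\cost(G'_q)\ge c\,n^{1/12}$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark:} In a graph of bounded degree most vertices are at distance
$\Omega(\log n)$ from $x_0$, so no such graph can improve on part 1. A single
algorithm serves for all $q$ in part 1, because $n$ determines $q$. By parts 1 and
3, a bounded change of generators can raise the cost exponentially, although it
preserves the order of the mixing time.
\medskip

Parts 1 and 2 come from a general estimate.

\begin{theorem}\label{general}
Let $G$ be a Cayley graph of $\Gamma$ with degree $d\ge2$ and diameter $D$. Then
\[
\cost(G)\ge c\,(\sigma(\Gamma)+D).
\]
If $G$ is rigid, then also
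\[
\cost(G)\le C\,(d^2\log d)\,\sigma(\Gamma)\,D\,\log(1/\epsilon).
\]
\end{theorem}

\begin{theorem}\label{range}
\leavevmode
\begin{enumerate}
\item There is a $d$ such that, for each $\alpha\in(0,1/2]$, some infinite family
of $d$-regular Cayley expanders satisfies
\[
c\,n^\alpha/\log n\ \le\ \cost(G)\ \le\ C\,n^\alpha\log n\,\log(1/\epsilon).
\]
\item Every Cayley graph of an abelian group of order $n$ has
$\cost(G)\ge\sqrt n/12-1$.
\end{enumerate}
\end{theorem}

The proofs use three lemmas, which are stated and proved in the Appendix.

\begin{proof}[\bf Proof of Theorem \ref{general}]
Suppose first that $G$ is rigid. We describe an algorithm that returns an almost
uniform state of \emph{any} irreducible chain on a set $V$ of $n=|\Gamma|$ states.
(If it is given another value of $n$, it walks until all states have appeared and
picks one uniformly.)

Let $M$ be a large integer, chosen below. The \emph{list} $L(x)$ of a state $x$ is
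the set of states obtained by calling $\ns(x)$ until either $d$ different states
have appeared or $M$ calls have been made. A list is made when first needed, and is
then stored. To define $x\cdot s$ for $s\in S$, form the directed graph on $L(x)$
with an arrow from $y$ to $z$ when $z\in L(y)$. If this is isomorphic to the link
of $G$, with edges directed both ways, then the isomorphism is unique, and
$x\cdot s$ is the state corresponding to $s$. Otherwise put $x\cdot s=x$. For each
$g\in\Gamma$ fix a word $s_1\cdots s_k$ representing $g$, with $k\le D$, and set
\[
x\cdot g=(\cdots(x\cdot s_1)\cdots)\cdot s_k,\qquad F(g)=x_0\cdot g .
\]
On a general input this need not be a group action. Call $v\in\Gamma$ \emph{good}
if $F(v)\cdot g=F(vg)$ for at least $7/8$ of all $g\in\Gamma$, and \emph{bad}
otherwise. Let $W$ be the set of good elements.

The algorithm picks a uniform $u\in\Gamma$, and then performs
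$m=\lceil 32\log(1/\epsilon)\rceil$ independent rounds. In each round it picks,
independently, uniform elements $g,g'\in\Gamma$ and a random set $A$ as in the
definition of $\sigma(\Gamma)$, with $\E|A|\le2\sigma(\Gamma)$. It tests whether
\begin{itemize}
\item[(a)] $F(u)\cdot g=F(ug)$;
\item[(b)] $F(g')\cdot g=F(g'g)$;
\item[(c)] $F$ is one-to-one on $Ag$.
\end{itemize}
If every test succeeds, it outputs $F(u)$.

Otherwise it runs the following \emph{slow procedure}. Simulate the chain until all
$n$ states have appeared, make all remaining lists, and compute $W$. If $F$ is not
one-to-one on $W$, output a uniform element of $V$. If it is, output $F(u)$ when
$u$ is good, and a uniform element of $V\setminus F(W)$ when $u$ is bad.

\medskip
\noindent{\bf Analysis of the algorithm.}
We may imagine that all the lists are drawn in advance, and condition on them. Then
$F$ and $W$ are fixed. If the slow procedure were run regardless of the tests, its
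output would be exactly uniform. The true output can differ from that one only if
all tests succeed although $u$ is bad or $F$ is not one-to-one on $W$. We claim
that in this situation, given $u$, each round fails with probability at least
$1/32$. The error is then at most $(31/32)^m\le\epsilon$.

If $u$ is bad, then (a) fails with probability at least $1/8$. If at least a
quarter of $\Gamma$ is bad, then (b) fails with probability at least $1/32$. So
assume that less than a quarter is bad, and that $F$ is not one-to-one on $W$. For
$h\in\Gamma$ put
\[
\rho(h)=\frac1n\,\bigl|\{g\in\Gamma:\ F(hg)\ne F(g)\}\bigr| .
\]
Comparing both $F(hh'g)$ and $F(g)$ with $F(h'g)$ gives
$\rho(hh')\le\rho(h)+\rho(h')$. Moreover,
\begin{equation}\label{period}
\text{if $v$ and $hv$ are good and $F(hv)=F(v)$, then $\rho(h)\le1/4$,}
\end{equation}
because then $F(hvg)=F(hv)\cdot g=F(v)\cdot g=F(vg)$ for at least $3/4$ of all $g$.

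Suppose $\rho(h)\le1/2$. The fraction of $v$ that violate the hypothesis of
(\ref{period}) is less than $\frac14+\frac14+\frac12$, so in fact $\rho(h)\le1/4$.
Together with subadditivity, this shows that $K=\{h:\rho(h)\le1/4\}$ is closed under
multiplication. Hence $K$ is a subgroup. Since two good elements have the same
image, (\ref{period}) shows that $K$ is nontrivial, so it contains a subgroup $H$
of prime order. With probability at least $1/2$, the set $A$ contains a pair $x,hx$
with $1\ne h\in H$. Given such an $A$, the element $xg$ is uniform, so
$F(hxg)=F(xg)$ with probability at least $3/4$. Thus (c) fails with probability at
least $3/8$, and the claim follows.

\medskip
\noindent{\bf Running time.}
Now let the input be $G$, where we may take $x_0=1$. By the coupon collector bound,
a list costs at most $d(1+\log d)$ calls on average. Evaluating a word needs at
most $(d+1)D$ lists, and a round evaluates at most $|A|+6$ words. So the tests stay
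within the stated bound.

If every list has $d$ elements, then rigidity gives $x\cdot s=xs$. In that case $F$
is the identity map and all tests succeed. The slow procedure is therefore run with
probability at most $nd(1-1/d)^M$. When run, its expected cost is at most $nM$ plus
the cover time of $G$, which is $O(n^3)$. With $M=\lceil Cd\log n\rceil$ it adds at
most $1$ to the expected number of calls.

\medskip
\noindent{\bf Lower bound.}
We no longer assume rigidity. Take any $\epsilon$-sampler, let $t$ be its expected
number of calls on $G$, and let $A$ be the set of states that it sees. Two balls of
the same radius less than $D/2$, with centers at distance $D$, are disjoint and of
equal size. So the output is at distance at least $D/2$ from $x_0$ with probability
at least $1/2-\epsilon$, and $t\ge D/8$.

Let $H$ have prime order. If $|H|\le n/(8t)$, then by Lemma \ref{fold} the set $A$
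detects $H$ with probability at least $1/8$. The union of six independent copies of
$A$ then does so with probability more than $1/2$. If $|H|>n/(8t)$, then $H$ has
fewer than $\min\{n,8t\}$ cosets, so any fixed set of $\min\{n,\lceil8t\rceil\}$
elements detects it. Taking the union of these seven sets, and using
$\E|A|\le t+1$, we get $\sigma(\Gamma)\le14t+7$. Together with $t\ge D/8\ge 1/8$,
this proves the lower bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{example}]
We use two classical facts. First, $a$ and $b$ freely generate the subgroup of
$\SL_2(\Z)$ whose diagonal entries are $1$ mod $4$ and whose other entries are even
\cite{sanov}. This subgroup has finite index. Second, by Selberg's theorem, the
congruence quotients of a finite-index subgroup of $\SL_2(\Z)$ are expanders with
respect to any fixed finite generating set \cite[Chapter 4]{lub}. So $G_q$ and
$G_q'$ are expanders.

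A word of length $\ell$ in $a^{\pm1},b^{\pm1}$ has entries of absolute value at
most $3^\ell$. Hence, as in \cite{margulis},
\begin{equation}\label{girth}
\text{a nonempty reduced word of length $\ell$ is nontrivial in $\Gamma_q$ whenever
$q>3^\ell+1$.}
\end{equation}
For large $q$ it follows that $G_q'$ has degree $4$ and, by Lemma \ref{rigid} with
$r=2$, that $G_q$ is rigid and has degree $10$.

\medskip
\noindent{\bf Powers of two.}
Let $q=2^j\ge8$. Choosing representatives with diagonal entries $1$ mod $4$, we
regard $\Gamma_q$ as a subgroup of $\SL_2(\Z/q\Z)$. It lies in the kernel of
reduction mod $2$, so it is a $2$-group. Suppose that
$g=\left(\begin{smallmatrix}x&y\\z&w\end{smallmatrix}\right)\in\Gamma_q$ equals its
inverse $\left(\begin{smallmatrix}w&-y\\-z&x\end{smallmatrix}\right)$. Then $x=w$
and $2y=2z=0$, so $x^2=1$. Since $x+1\equiv2$ mod $4$, this forces $x\equiv1$ mod
$q/2$. Hence all elements of prime order lie in
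\[
\Gamma_q^0=\{g\in\Gamma_q:\ g\equiv I \bmod q/2\},
\]
which has at most $8$ elements. By (\ref{sigma}) we have $\sigma(\Gamma_q)\le6$,
and Theorem \ref{general} gives part 1.

\medskip
\noindent{\bf Primes.}
If $q=p$ is an odd prime, the powers of $a$ and $b$ include all elementary
matrices. So $\Gamma_p=\PSL_2(p)$ and $n\le p^3$. The involutions are the classes
of matrices of trace zero, and there are at least $p(p-1)/2$ of them. A set $A$
detects the subgroup generated by an involution exactly when that involution lies
in $AA^{-1}$. By Lemma \ref{incidence}, if $c$ is small and $p$ is large, a set of
at most $cp^{4/3}$ elements detects at most a quarter of these subgroups. A random
set that detects each with probability at least $1/2$ must therefore exceed this
size with probability at least $1/4$. Thus $\sigma(\Gamma_p)\ge cp^{4/3}/4$, and
Theorem \ref{general} gives part 2.

\medskip
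\noindent{\bf Free generators.}
Let $q$ be a large power of $2$, and let $H=\{I,a^{q/4}\}$. A set that detects $H$
contains two different elements that are congruent mod $q/2$. Let $k$ be the
largest integer with $3^{2k}+1<q/2$, and put $N=\lfloor3^{k/2}/3\rfloor$. Then
$cq^{1/4}\le N\le q/2\le n$.

Run an $\epsilon$-sampler, with the same value of $n$, for up to $N$ calls on the
Cayley tree of the free group $\langle a,b\rangle$. The law of this run is invariant
under automorphisms of the tree that fix the root. So if the $i$th and $i'$th
vertices seen are $x$ and $y$, then given their distance $\ell\ge 1$, the element
$x^{-1}y$ is a uniform reduced word of length $\ell$. If $\ell\le k$, it is
nontrivial mod $q/2$ by (\ref{girth}). If $\ell>k$, condition on its first $\ell-k$
letters. The $3^k$ possible endings are distinct mod $q/2$, again by (\ref{girth}).
In both cases $x\equiv y$ mod $q/2$ with probability at most $3^{-k}$.

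Hence, except with probability $N^23^{-k}\le1/9$, the vertices seen are distinct
mod $q/2$. Couple the run with one on $G_q'$ by using the same coins and the same
generator at each call. On the event just described, the two runs agree under
reduction mod $q$, and $H$ is not detected in the first $N$ calls. If $t$ is the
expected number of calls on $G_q'$, then Lemma \ref{fold} and Markov's inequality
give
\[
\frac14-\frac{2t}{n}\ \le\ \frac19+\frac tN .
\]
So $t\ge N/24$. Since $n\le q^3$, this proves part 3.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{range}]
Kassabov \cite{kassabov} proved that the alternating groups have generating sets of
bounded size whose Cayley graphs are expanders. Let $\Delta$ be the alternating
group on $p$ letters, where $p$ is a large prime. The orders $|\Gamma_{2^j}|$ tend
to infinity and have bounded consecutive ratios. So we can choose $q=2^j\ge8$ with
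$|\Gamma_q|$ within a constant factor of $|\Delta|^{1/(2\alpha)-1}$. Let
$s_3,\dots,s_r\in\Gamma_q\times\Delta$ list $a$, $b$ and Kassabov's generators,
with repetitions allowed so that $r\ge6$ is a fixed number. Put $s_1=s_2=1$.

We obtain rigidity by adding a factor of bounded size. The matrices
$f_i=b^iab^{-i}$, $1\le i\le r$, freely generate a free group. By (\ref{girth}) we
can fix an odd prime $p_0$ so that they satisfy no nontrivial relation of length at
most $3(r+1)$ in $\Phi=\PSL_2(p_0)$. The elements $f_1,f_2$ are unipotent and fix
different lines. In a suitable basis they are upper and lower elementary matrices,
so they generate $\Phi$.

It follows that the elements $g_i=(s_i,f_i)$ generate
$\Gamma=(\Gamma_q\times\Delta)\times\Phi$, and that every $(s_i,1)$ and every
$(1,f)$ is a word of bounded length in them. Lemma \ref{rigid} gives a rigid Cayley
graph $G$ of $\Gamma$, of degree $6r-2$, whose generators include the $g_i$. A
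bounded change of generators changes the spectral gap by a bounded factor
\cite{dsc}. So these graphs are expanders, by comparison with the product of the
three factors.

By the choice of $q$, the number $n^\alpha$ is within a constant factor of
$|\Delta|^{1/2}$. The $p$-cycles generate $(p-2)!\ge|\Delta|/p^2$ different
subgroups of prime order, and $p\le C\log n$. On the other hand, all elements of
prime order lie in $\Gamma_q^0\times\Delta\times\Phi$. So (\ref{sigma}) gives
$cn^\alpha/\log n\le\sigma(\Gamma)\le Cn^\alpha$, and part 1 follows from Theorem
\ref{general}.

For part 2 we may assume $n\ge3$, so that the degree is at least $2$. Write the
group additively, and take any $\epsilon$-sampler, with $A$ and $t$ as in Lemma
\ref{fold}. For each group element $z$, the reflection $x\mapsto z-x$ defines an
action of the two-element group by graph automorphisms. The set $A$ detects this
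action exactly when $z\in A+A$. Averaging Lemma \ref{fold} over $z$ gives
\[
\frac14-\frac{2t}n\ \le\ \E\min\Bigl\{1,\frac{|A|^2}{n}\Bigr\}
\ \le\ \frac{\E|A|}{\sqrt n}\ \le\ \frac{t+1}{\sqrt n}.
\]
Therefore $3t+1\ge\sqrt n/4$.
\end{proof}

\noindent{\bf Remarks:}
\begin{itemize}
\item
Fix $\epsilon$. By Theorem \ref{general} and (\ref{sigma}), a family of rigid Cayley
expanders of bounded degree has polylogarithmic cost if and only if the groups have
polylogarithmically many subgroups of prime order.

\item
Every Cayley graph of the symmetric group on $k$ letters has cost at least
$n^{1/2-o(1)}$, where $n=k!$. To see this, count $p$-cycles for a prime $p\le k$
with $p=(1-o(1))k$. So for rapidly mixing card shuffles given by Cayley graphs, as
for the hypercube, the exponent in \cite{bm} cannot be improved even by an
algorithm designed for the one graph.

\item
The speedup on $G_{2^j}$ need not cost anything elsewhere. Omit test (a), use
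$\lceil8\epsilon^{-1}\log(1/\epsilon)\rceil$ rounds, and replace the slow procedure
by a fresh run of the algorithm of \cite{bm}. If the fraction of bad elements is
less than $\epsilon$ and $F$ is one-to-one on $W$, then $F(u)$ is within $\epsilon$
of uniform. Otherwise our analysis shows that each round fails with probability at
least $\epsilon/8$. So the error is at most $2\epsilon$. For fixed $\epsilon$, this
algorithm makes $O(\log n)$ expected calls on $G_{2^j}$, and on any input it makes
at most $O(\log^2n)$ more than that of \cite{bm}.

\item
We have not charged for finding short words. In a variant of the example this too
is fast. For $q=2^j$, matching three entries shows that $\Gamma_q$ consists of the
matrices $b^{i_1}a^{i_2}ba^{i_3}$, with easily computed exponents. The element
$\delta=\mathrm{diag}(5,5^{-1})$ of $\Gamma_q$ satisfies
$\delta a\delta^{-1}=a^{25}$ and $\delta^{-1}b\delta=b^{25}$. Expanding the
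exponents in base $25$ thus gives words of length $O(\log q)$ in $a,b,\delta$. If
these generators are made rigid as in the proof of Theorem \ref{range}, then for
fixed $\epsilon$ the whole expected computation time is polylogarithmic.

\item
The lower bounds use correctness only on graphs with the same size and degree as
$G$, but those graphs may have loops and multiple edges. For prime $q$ we do not
know the true exponent of $\cost(G_q)$, which lies between $4/9$ and $1/2$.
\end{itemize}

\section{Appendix}

The first lemma says that a sampler has to rule out each symmetry of its input.

\begin{lemma}\label{fold}
Let $G$ be a connected $d$-regular graph on $n$ vertices, $2\le d\le n$, and let a
nontrivial finite group $H$ act on $G$ by automorphisms, not necessarily
faithfully. Run an $\epsilon$-sampler on $G$. Let $A$ be the set of states seen,
including $x_0$, and let $t$ be the expected number of calls. Then
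\[
\Prob(A\text{ detects }H)\ \ge\ \frac14-\frac{|H|\,t}{n}.
\]
\end{lemma}

\begin{proof}[\bf Proof]
Call a vertex \emph{singular} if some $h\ne1$ fixes it. A set containing a singular
vertex detects $H$, so we may assume that $x_0$ is not singular. Let $\mu(x,y)$ be
the number of edges between $x$ and $y$.

Form a graph on the orbits of nonsingular vertices, with $\sum_{h\in H}\mu(x,hy)$
edges between $Hx$ and $Hy$. This number is symmetric in $x,y$ and does not depend
on the representatives. Add an \emph{extra} loop at $Hx$ for each edge from $x$ to a
singular vertex. The resulting graph is $d$-regular. For each nonsingular $x$, fix a
bijection between the edges at $x$ and those at $Hx$, sending edges that end at a
nonsingular $y$ to edges that end at $Hy$, and the others to the extra loops. Let
$Q$ be the component of $Hx_0$. It has at most $n/2$ vertices.

Given an edge $e$ of $Q$, subdivide it by $n-|Q|$ new vertices. If $e$ is a loop,
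replace it instead by a pendant path on $n-|Q|$ new vertices. Add loops at the new
vertices to bring their degrees up to $d$. This gives a connected $d$-regular graph
$Q_e$ on $n$ vertices. On $Q_e$, started at $Hx_0$, the sampler outputs a new vertex
with probability at least $1/2-\epsilon\ge1/4$.

Say that a call on $G$ \emph{uses} $e$ if the edge it follows is sent to $e$ by our
bijection. Couple the runs on $G$ and $Q_e$ by using the same coins and
corresponding edges. As long as the run on $G$ has neither detected $H$ nor used
$e$, the map $x\mapsto Hx$ is one-to-one on the states seen, and carries the first
run to the second. In particular the second run has seen no new vertex. Hence
\[
\Prob(A\text{ detects $H$, or some call uses }e)\ge1/4 .
\]
If $G$ has a singular vertex, then $Q$ has an extra loop, since $G$ is connected.
Take $e$ to be such a loop. A call that uses it reveals a singular vertex, so $A$
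detects $H$ with probability at least $1/4$. If there is no singular vertex, then
$Q$ has $n/|H|$ vertices and, as $d\ge2$, at least that many edges. Each call uses
one edge, so some $e$ is used with probability at most $|H|t/n$.
\end{proof}

The second lemma supplies rigid Cayley graphs. Given $g_1,\dots,g_r$, put
$w_i=g_1\cdots g_i$ for $i\le r$, and $w_{r+1}=w_rg_r$. Let
\[
S^+=\{g_1,\dots,g_r\}\cup\{g_1^2,\dots,g_{r-1}^2\}\cup\{w_2,\dots,w_{r+1}\},
\]
and let $S$ consist of these elements and their inverses. For $(g_1,g_2)=(a,b)$
this is the generating set of $G_q$.

\begin{lemma}\label{rigid}
Let $r\ge2$ and $r\ne5$. Suppose $g_1,\dots,g_r$ generate $\Gamma$ and satisfy no
nontrivial relation of length at most $3(r+1)$. Then the Cayley graph of $\Gamma$
with respect to $S$ is rigid and has degree $6r-2$.
\end{lemma}

\begin{proof}[\bf Proof]
The words in $S$ have length at most $r+1$, so we may compute the link in the free
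group. Write $\bar x$ for $x^{-1}$. Edges of the link come from triples in $S$ with
product $1$. Such a triple cannot consist only of positive words, or only of
negative ones. After inversion and cyclic rotation, the relation therefore reads
$z=xy$ with $x,y,z\in S^+$. It contributes the edges
\[
x\sim z,\qquad \bar x\sim y,\qquad \bar y\sim\bar z .
\]
A proper suffix of $w_i$ does not contain $g_1$, and repeats no letter other than
$g_r$. So it lies in $S^+$ only if it is a single letter. The relations are thus
exactly
\[
g_i^2=g_ig_i\ \ (i<r),\qquad w_i=w_{i-1}g_i\ \ (2\le i\le r),\qquad w_{r+1}=w_rg_r .
\]
Recalling that $w_1=g_1$, we find that the link is the path
\[
w_{r+1},\,w_r,\dots,w_2,\ \ g_1,\,\bar g_1,\ \
(g_i,\,\bar g_i,\,\bar w_i)_{i=2,\dots,r-1},\ \
g_r,\,\bar w_r,\,\bar g_r,\,\bar w_{r+1},
\]
with a leaf $g_i^2$ attached to $g_i$ and a leaf $\bar g_i^{\,2}$ attached to
$\bar g_i$, for each $i<r$. The ends of the path are the only leaves whose neighbor
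has degree $2$. The distance to the nearest vertex of degree $3$ is $r$ from the
first end. From the second end it is $4$ if $r=2$, and $5$ otherwise. These
distances differ, so an automorphism fixes both ends. It then fixes the path and
all the leaves.
\end{proof}

The last lemma rests on Rudnev's incidence theorem \cite[Theorem 3]{rudnev}, which
we state in its dual form. Let $p$ be an odd prime, and take $N'$ points and
$N\ge N'$ planes in three-dimensional projective space over $\mathbb F_p$, with
$N'=O(p^2)$. If no line contains more than $k$ of the points, then the number of
incidences is $O(N\sqrt{N'}+kN)$.

\begin{lemma}\label{incidence}
Let $p$ be an odd prime, and let $A\subseteq\PSL_2(p)$ have $N\le p^{4/3}$
elements. Then $AA^{-1}$ contains at most $C(N^{3/2}+p\sqrt N)$ involutions.
\end{lemma}

\begin{proof}[\bf Proof]
Regard the elements of $\PSL_2(p)$ as distinct points in the projective space of
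$2\times2$ matrices. Write $x^*$ for the adjugate of $x$. The bilinear form
$\langle y,x\rangle=\mathrm{tr}(yx^*)$ is symmetric and nondegenerate. For
$x,y\in A$, the element $yx^{-1}=yx^*$ is an involution exactly when $x$ lies on
the plane $y^\perp$.

As long as some line contains more than $\sqrt N$ of the remaining points of $A$,
remove those points. This uses at most $\sqrt N$ lines. By Rudnev's theorem, the
points that remain have $O(N^{3/2})$ incidences with the $N$ planes $y^\perp$,
$y\in A$.

Now let $\ell$ be one of the lines used. The planes that do not contain $\ell$ have
at most $N$ incidences with points of $\ell$. The planes that contain $\ell$ may
have many incidences, but we claim that these give at most $p+1$ different
involutions. View $\ell$ as a two-dimensional space of matrices, pick
$x_1\in\ell\cap A$, and put $R=\ell x_1^{-1}$. This space is spanned by $I$ and one
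other matrix, so by the Cayley--Hamilton theorem it is closed under multiplication.
Hence $wx\in\ell$ for all $w\in R$ and $x\in\ell$. If $\ell\subseteq y^\perp$ and
$x\in\ell\cap A$, then for every $w\in R$,
\[
\langle yx^*,w\rangle=\mathrm{tr}\bigl(y(wx)^*\bigr)=\langle y,wx\rangle=0 .
\]
So $yx^{-1}$ is one of the $p+1$ points of the projective line $R^\perp$, as
claimed. Altogether there are at most $O(N^{3/2})+\sqrt N\,(N+p+1)$ involutions in
$AA^{-1}$.
\end{proof}

\end{document}
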